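# How Many Seed Queries Does Active Learning Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study exact active learning of an $n$-point pool with cheap *label* queries and expensive *seed* queries. It is known that, under a margin assumption, $O(\log n)$ labels and a number of seeds independent of $n$ are enough. We consider arbitrary concept classes. With polylogarithmically many labels, we show that the optimal number of seeds falls into one of five regimes: $0$; $\Theta(1)$; between $\Omega(\log\log n)$ and $\tilde O(\sqrt{\log n})$; $\Theta(\log n/\log\log n)$; and $\Theta(n)$. The regimes are characterized by excluded patterns. Constantly many seeds suffice exactly when the class excludes a forest, and $\tilde O(\sqrt{\log n})$ seeds suffice exactly when it excludes a cograph and a series-parallel order. Both ends of the third regime are attained, the upper one up to $\log\log n$ factors. For halfspaces and boxes in $\mathbb R^m$ without margin, we prove that $q$ labels leave $\Theta(m\log n/\log q)$ seeds necessary and sufficient, over a wide range of $q$.

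## 1 Introduction

A learner receives a pool $X$ of $n$ points and must recover the labels assigned to them by an unknown member $h$ of a binary class $\mathcal H$. It has two kinds of queries. The query LABEL$(x)$ returns $h(x)$. The query SEED$(U,y)$ returns some point of $U\subseteq X$ with label $y$, or NIL if there is none. A label query asks an annotator to look at one item, whereas a seed query may require searching the whole pool. The two should therefore be counted separately.

Each type is well understood in isolation. Labels alone achieve $O(\log n)$ queries exactly when the star number is finite [Hanneke and Yang, 2015], which fails already for intervals. Seeds alone achieve $O(\log n)$ queries for every class of finite VC dimension, by Halving [Littlestone, 1988]. Bressan et al. [2022] combined the two. They learn binary classifiers in $\mathbb R^m$ with strong convex hull margin $\gamma$ using $O(m^2\log n)$ labels and $O(m\log\frac m\gamma)$ seeds, so that only the cheap queries grow with the pool. They also observe that the general lower bounds of Kane et al. [2017] for enriched queries do not cover seeds. This raises the following question.

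> Given polylogarithmically many label queries, how many seed queries does a concept class need, and which property of the class decides this?

Let $s_{\mathcal H}(n,q)$ be the number of seeds needed on worst-case pools of size $n$ when $q$ labels are allowed. We say that $\mathcal H$ *contains* a partial order or a graph if its matrix, possibly complemented, occurs in the table of values of $\mathcal H$ (Definition 6). Our main result is the following classification.

**Theorem 1.** *Fix $c\ge4$ and let $q=\lceil\log^c n\rceil$. Every class $\mathcal H$ satisfies exactly one of the following.*

| | Structure of $\mathcal H$ | $s_{\mathcal H}(n,q)$ for large $n$ |
|---|---|---|
| 1 | excludes an antichain | $0$ |
| 2 | contains all antichains, excludes a forest | $\Theta(1)$ |
| 3 | contains all forests, excludes a cograph and a series-parallel order | $\Omega(\log\log n)$ and $O(\sqrt{\log n}\,(\log\log n)^2)$ |
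| 4 | contains all cographs or all series-parallel orders, has finite VC dimension | $\Theta(\log n/\log\log n)$ |
| 5 | has infinite VC dimension | $\Theta(n)$ |

The first row restates the star number criterion, and the last is routine. The new content lies in the two middle boundaries, which we prove for general label budgets.

**Theorem 2.** *If $\mathcal H$ excludes a forest, then it is learned deterministically with $O(1)$ seeds and $O(\log n)$ labels. Otherwise $s_{\mathcal H}(n,q)\ge\frac12\log\frac{\log n}{\log q}-O(1)$ for all $q\ge2$.*

Thus a class either admits constantly many seeds with $O(\log n)$ labels, or it needs $n^{\Omega(1)}$ labels for every constant number of seeds.

**Theorem 3.** *If $\mathcal H$ excludes a cograph and a series-parallel order, then it is learned without error using $O(\log^{7/2}n)$ labels and, in expectation, $O(\sqrt{\log n}\,(\log\log n)^2)$ seeds. Otherwise $s_{\mathcal H}(n,q)\ge\big\lfloor\frac{\log n}{4\log q+12}\big\rfloor$ for all $q\ge\log n$.*

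So any bound of $o(\log n/\log\log n)$ seeds automatically improves to about $\sqrt{\log n}$. The algorithm repeatedly splits the problem into subproblems that exclude a smaller pattern. One split costs $O(\lambda^{-1}\log n)$ seeds and creates $2^{O(\lambda)}$ subproblems. We show that, in a VC class, $M$ procedures making $T$ seed queries each can all be executed with about $T+\log M$ seeds in total. Choosing $\lambda=\sqrt{\log n}$ balances the two terms. The square root is necessary:

**Theorem 4.** *For $q$ as in Theorem 1, the third row includes a class with $s_{\mathcal H}(n,q)=\Theta(\log\log n)$ and a class with $s_{\mathcal H}(n,q)=\Omega\big(\sqrt{\log n/\log\log n}\big)$.*

Finally, we determine the trade-off for linear classifiers without margin. It shows that a seed bound independent of $n$, as in Bressan et al. [2022], is impossible without further assumptions, even in the plane.

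**Theorem 5.** *Let $\mathcal H$ be the halfspaces, or the axis-parallel boxes, in $\mathbb R^m$, where $m\ge2$. If $(m\log n)^2\le q\le n^{1/20}$, then $s_{\mathcal H}(n,q)=\Theta(m\log n/\log q)$, with absolute constants.*

These results concern query complexity, and we make no claim about running time. We leave open which other rates occur inside the third row.

### 1.1 Preliminaries and notation

Logarithms are in base 2. Hidden constants may depend on $\mathcal H$, except in Theorem 5. The learner knows $\mathcal H$ and $X$, and $V$ denotes the set of restrictions of $\mathcal H$ to $X$. The target $h\in V$ is fixed in advance. A *witness* of SEED$(U,y)$ is a point of $U$ with label $y$. The oracle may choose among witnesses adaptively.

We define $s_{\mathcal H}(n,q)$ as the least $s$ with the following property. For every pool of at most $n$ points, some randomized learner using at most $q$ labels and $s$ seeds outputs $h$ with probability at least $2/3$, for every target and oracle. By Markov's inequality, an error-free learner with $s$ expected seeds gives the bound $3s$.

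Two seeds suffice to *test* a labeling $f$: the queries SEED$(f^{-1}(0),1)$ and SEED$(f^{-1}(1),0)$ either confirm $f=h$ or give a counterexample. For a word $\nu$, we write $\nu|i$ for its prefix of length $i$, and $\nu^-$ for $\nu$ without its last letter.

The matrix $P$ of a finite partial order has $P(a,b)=1$ if and only if $b\le a$. The matrix of a graph is its adjacency matrix.

**Definition 6.** $\mathcal H$ *realizes* a 0/1 matrix $P$ if there are $h_a\in\mathcal H$ and points $x_b$ with $h_a(x_b)=P(a,b)$ for all $a,b$. It *contains* an order or graph if it realizes its matrix or the entrywise complement of that matrix. Otherwise it *excludes* it.

A *forest* is an order in which the elements below any given element form a chain. *Series-parallel orders* are built from single elements by taking disjoint unions and by placing one order entirely below another. *Cographs* are built from single vertices by disjoint unions and complete joins.

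A class of infinite VC dimension realizes every matrix. So a class that excludes anything has finite VC dimension $d$. For such classes we use three standard facts.

* **Sauer's lemma.** $|V|\le(n+1)^d$.
* **Nets** [Haussler and Welzl, 1987]. Draw $O(d)$ independent points from any distribution on $X$. With probability at least $1/2$, every $g\in V$ that agrees with $h$ on them has error at most $1/4$.
* **Dual packing** [Assouad, 1983; Haussler, 1995]. For $W\subseteq V$, let $\rho_W(x,x')$ be the fraction of $g\in W$ with $g(x)\ne g(x')$. A set of points at pairwise distance greater than $\delta$ has size at most $(C/\delta)^{2^{d+1}}$, where $C$ is absolute.

**Remark.** Theorem 1 extends to any fixed number $k$ of labels, through the binary class $(x,i)\mapsto\mathbb 1[h(x)=i]$. A query in either model is simulated by at most $k$ queries of the same type in the other.

## 2 Related work

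Seed queries correspond to the partial equivalence queries of Maass and Turán [1992] and the class-conditional queries of Balcan and Hanneke [2012]. Related search and region queries are studied by Beygelzimer et al. [2016] and Kontonis et al. [2024].

The closest earlier work is that of Bshouty et al. [1993], who minimize equivalence queries subject to a polynomial number of membership queries, with matching bounds for several specific classes. The upper bounds in the fourth row of Theorem 1 and in Theorem 5 use their idea of making the Halving vote nearly unanimous before testing it. Lower bounds for equivalence queries do not transfer to seeds, since a seed query can confine the counterexample to a chosen set. Bshouty et al. [1998] learn unions of boxes over a full grid with a number of counterexamples independent of the grid size. Theorem 5 shows that arbitrary pools behave differently.

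Growth rates have been classified for the total number of membership and equivalence queries [Moshkov, 2022] and for transductive mistake bounds [Hanneke et al., 2023]. Those classifications have three rates: constant, logarithmic and linear. Constantly many equivalence queries, without labels, suffice exactly when the Littlestone dimension is finite, which is equivalent to excluding a chain (see Alon et al. [2019]). Theorem 2 thus joins the two classical obstructions, chains and antichains, into forests. We know of no earlier classification in which seeds and labels have separate budgets.

Several of our tools have precedents. The derived sets of Section 3.1 are a finite version of the Cantor–Bendixson rank, which Luo and Schulte [2006] relate to mind changes in inductive inference. The induction on an excluded pattern, combined with packing, is in the spirit of Erdős and Hajnal [1989] and Fox et al. [2019]. Doubling a sample and correcting a few violations is familiar from randomized linear programming [Clarkson, 1995].

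## 3 Upper Bounds

We first prove the upper bound of Theorem 2. Most of the section is then devoted to Theorem 3. Two Ramsey-type lemmas are proved in Appendix A.

### 3.1 Excluding a Forest

A *nested star* of depth $D$ and width $B$ consists of labelings $f_\nu$ of $X$, for $\nu\in[B]^{\le D}$, and points $x_\nu\in X$, for nonempty $\nu$. We require that $f_\nu\in V$ when $|\nu|=D$, and that for all nonempty $\nu,\mu$,

$$f_\nu(x_\nu)\ne f_{\nu^-}(x_\nu),\qquad f_\nu(x_\mu)=f_{\nu^-}(x_\mu)\ \text{ unless $\nu$ is a prefix of $\mu$.}\tag{1}$$

**Lemma 7.** *If $\mathcal H$ excludes a forest, then for some $D\ge1$ and $B\ge2$ no pool has a nested star of depth $D$ and width $B$. If $\mathcal H$ excludes an antichain, one can take $D=1$.*

*Proof of the upper bound in Theorem 2.* Take $D,B$ from Lemma 7 and let $\epsilon=1/(10B^{2D})$. Set $F_0=V$. Let $F_{r+1}$ consist of the labelings $f$ for which there is a nonempty $W_f\subseteq F_r\setminus\{f\}$ such that, at every point, at most an $\epsilon$ fraction of $W_f$ disagrees with $f$.

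We claim that $F_D=\emptyset$. Otherwise, place a member of $F_D$ at the root. Going down the tree, draw each $f_\nu\in F_{D-|\nu|}$ independently and uniformly from the set $W_{f_{\nu^-}}$ of its parent. Let $x_\nu$ be the first point where $f_\nu$ and $f_{\nu^-}$ differ. If $\nu$ is not a prefix of $\mu$, then $x_\mu$ is determined by the draws outside the subtree of $\nu$. Hence (1) fails for $(\nu,\mu)$ with probability at most $\epsilon$. There are fewer than $4B^{2D}$ pairs, so a nested star exists, a contradiction.

Next, $\log|F_r|=O(\log n)$ for $r<D$. Indeed, by induction each $f\in F_r$ admits a distribution on $V$ that disagrees with $f$ at each point with probability at most $r\epsilon\le1/10$. On any $t$ points, $f$ is therefore within Hamming distance $t/10$ of a member of $V$. If $F_r$ shatters these points, then $2^t\le(t+1)^d2^{t/2}$. So $F_r$ has bounded VC dimension, and Sauer's lemma applies.

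The learner goes through $r=D-1,\dots,0$. It maintains that no member of $F_{r+1}$ is consistent with the known labels. Let $W$ be the set of consistent members of $F_r$. If $|W|\ge2$, then at some point more than an $\epsilon/2$ fraction of $W$ is in the minority. Otherwise the majority vote $f$ would be consistent, and $W\setminus\{f\}$ would show that $f\in F_{r+1}$. By labeling such points, the learner reaches $|W|\le1$ after $O(\log n)$ queries.

If $r\ge1$ and $W=\{f\}$, the learner tests $f$. This either finishes the run or empties $W$. If $r=0$, then $W=\{h\}$. In total, at most $2(D-1)$ seeds are used. ∎

### 3.2 Towers and Rectangles

For Theorem 3 we use an obstruction that is suited to induction.

**Definition 8.** A *$t$-tower* is a family of $6^t$ positions, each holding a hypothesis and a point, with repetitions allowed. It is defined recursively.

* Any single position is a $0$-tower.
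* For $y\in\{0,1\}$, a *$(y,t)$-pair* consists of two $t$-towers $A,A'$ with two properties. Every hypothesis of $A'$ gives label $1-y$ to every point of $A$. The hypotheses of $A$ agree with one another on every point of $A'$.
* A $(t+1)$-tower consists of three $(y,t)$-pairs, with the same $y$, such that every hypothesis of a pair gives label $y$ to every point of the other two pairs.

**Lemma 9.** *If $\mathcal H$ excludes a cograph and a series-parallel order, then for some $K$ it has no $K$-tower.*

A *rectangle* is a pair $(W,Y)$ with $W\subseteq V$ and $Y\subseteq X$. It *holds* a tower or pair whose hypotheses all lie in $W$ and whose points all lie in $Y$.

A *refinement* of $(W,Y)$ is a deterministic query procedure that outputs a list of rectangles with the following guarantee. If $h\in W$, then every $x\in Y$ either has its label determined by the answers, or lies in $Y'$ for some output $(W',Y')$ with $h\in W'$. The bounds below on queries and outputs hold whether or not $h\in W$.

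We lower the depth of the excluded tower by one in two phases. Throughout, $t<K$ is a constant.

### 3.3 The First Phase: Splitting with Labels

**Lemma 10.** *A rectangle that holds no $(t+1)$-tower has a refinement, Split, using $O(\log n)$ labels and no seeds. It outputs $O(\log n)$ rectangles, each of which holds no $(y,t)$-pair for some known $y$.*

*Proof.* Let $N=2\cdot6^t$ and $\epsilon=1/(25N^2)$. Repeat the following until $W$ is empty. If some $x\in Y$ puts at least an $\epsilon$ fraction of $W$ in the minority, query its label and discard the inconsistent hypotheses.

Otherwise, let $Y_y$ be the set of points of $Y$ with majority label $y$. For each $y$, take a maximal family of $(y,t)$-pairs in $(W,Y_y)$ whose hypothesis sets are pairwise disjoint.

Suppose one of these families has at least $|W|/(4N)$ members, and draw three members independently and uniformly. For fixed $x\in Y_y$, fewer than $\epsilon|W|$ members include a hypothesis that labels $x$ with $1-y$. So the probability that one drawn pair gives label $1-y$ to a point of another is at most $6\cdot N\cdot4N\epsilon<1$. This yields a $(t+1)$-tower, a contradiction.

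Hence the set $W'$ of hypotheses used by neither family has more than $|W|/2$ elements. By maximality, $(W',Y_y)$ holds no $(y,t)$-pair. Output $(W',Y_0)$ and $(W',Y_1)$, and remove $W'$ from $W$.

Every iteration removes at least an $\epsilon$ fraction of $W$, so there are $O(\log n)$ iterations. The target can leave $W$ only as a member of some $W'$, which gives the refinement guarantee. ∎

### 3.4 The Second Phase: Peeling with Seeds

**Lemma 11.** *A rectangle that holds no $(y,t)$-pair has a refinement, Peel, using $O(\sqrt{\log n})$ seeds and no labels. It outputs $2^{O(\sqrt{\log n})}$ rectangles, none of which holds a $t$-tower.*

*Proof.* By symmetry assume $y=0$. Let $\theta=2^{-\sqrt{\log n}}$ and $N=6^t$. Run the following loop, and stop the procedure if $W$ becomes empty.

1. While some $W'\subseteq W$ has $|W'|\ge\theta|W|/2$ and $(W',Y)$ holds no $t$-tower, output $(W',Y)$ and remove $W'$ from $W$.
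2. Let $L$ be the set of points of $Y$ that are labeled 1 by less than a $\theta$ fraction of $W$. Ask SEED$(L,1)$. If a point $x$ is returned, keep only the hypotheses that label $x$ with 1, and go to step 1. Otherwise leave the loop.

Step 1 outputs $O(\theta^{-1}\log n)$ rectangles overall. Every returned point multiplies $|W|$ by less than $\theta$, so there are $O(\sqrt{\log n})$ seed queries. On leaving the loop, the labels on $L$ are known. It remains to cover $Y\setminus L$.

Let $Z\subseteq Y\setminus L$ be a maximal set with pairwise $\rho_W$-distances greater than $\theta/(4N)$. By dual packing, $|Z|\le\theta^{-O(1)}$. Fix $z\in Z$ and let $W_z=\{g\in W:g(z)=1\}$, so that $|W_z|\ge\theta|W|$.

Take a maximal family of $t$-towers in $(W_z,Y)$ with pairwise disjoint hypothesis sets. The unused hypotheses hold no $t$-tower on $Y$. Since step 1 no longer applies, there are fewer than $\theta|W|/2$ of them. The family therefore has more than $\theta|W|/(2N)$ members.

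If $\rho_W(x,z)\le\theta/(4N)$, then at most $\theta|W|/(4N)$ hypotheses of $W_z$ label $x$ with 0. So at least half of the towers $A'$ in the family satisfy $x\in Y_{A'}$, where

$$Y_{A'}=\{x\in Y:\ g(x)=1\text{ for every hypothesis $g$ of }A'\}.$$

Choosing greedily, at most $1+\log n$ of the sets $Y_{A'}$ cover all such $x$. Doing this for every $z\in Z$ covers $Y\setminus L$.

For each chosen $A'$, partition $W$ into at most $2^N$ parts according to the labels on the points of $A'$. Output $(W'',Y_{A'})$ for every part $W''$. A $t$-tower $A$ in this rectangle would form a $(0,t)$-pair with $A'$, so there is none. ∎

### 3.5 Running Many Procedures at Once

There are too many rectangles to refine one at a time. We first show how to answer a list of seed queries together. Call a seed query *positive* if it has a witness.

**Lemma 12.** *Let $\mathcal H$ have finite VC dimension. Suppose a list of $n^{O(1)}$ seed queries includes at most $E$ positive ones, where $E\ge2$. Then valid answers to all of them can be found with at most $E+\log|V|$ labels and $O(\log E\cdot\log\log n)$ seeds in expectation.*

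*Proof.* Given any sublist, two seeds find a positive query in it or show that none exists: for each $y$, query the union of the sets asked with label $y$.

This lets us sample a uniform positive query from a list of length $N$ with $w\ge1$ positive ones. Permute the list at random, and let $\tau$ be the position of the first positive query. By binary search over powers of two, find a prefix of length in $[\tau,2\tau)$ with $O(\log\log n)$ seeds. Extract the positive queries of this prefix one at a time, and return the first. The result does not depend on the oracle's choices.

Given $\tau$, the expected number of other positive queries in the prefix is at most $2(w-1)\tau/N$. Since $\mathbb E\tau=(N+1)/(w+1)$, at most three queries are extracted in expectation. The same method, applied to singleton queries, samples a uniform witness of a given positive query.

Call a query *open* until we assign it a witness. Maintain the set $W\subseteq V$ consistent with the samples and labels collected below, and let $f$ be its current majority vote. While the set $J$ of open positive queries is nonempty, perform the following round.

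1. Draw $O(d)$ independent points, each by picking a uniform query of $J$ and then a uniform witness of it. Update $W$.
2. While some open query $(U,y)$ has a point $x\in U$ with $f(x)=y$, ask LABEL$(x)$ and update $W$. If $h(x)=y$, assign $x$ to that query.

Each label closes a positive query or removes at least half of $W$. This gives the label bound.

With probability at least $1/2$, after step 1 all of $W$ has error at most $1/4$ under the sampling distribution. Then every later majority vote has error at most $1/2$. After step 2, $f$ is wrong on all witnesses of the queries that are still open. So at most half of $J$ remains open. The expected number of rounds is thus $O(\log E)$. When $J$ is empty, answer NIL to all open queries. ∎

**Lemma 13.** *Let $\mathcal W$ be a family of at most $2^L$ subsets of a finite nonempty set $\Omega$, where $L\ge1$. There is a chain $\emptyset=\Omega_{-1}\subseteq\Omega_0\subseteq\dots\subseteq\Omega_r=\Omega$, with $r=\lceil\log|\Omega|\rceil$, such that any member of $\mathcal W$ that misses $\Omega_{i-1}$ has at most $L$ elements in $\Omega_i$.*

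*Proof.* For $i=r,\dots,1$, let $\Omega_{i-1}$ be a random subset of $\Omega_i$ of size $\lceil|\Omega_i|/2\rceil$. A set with more than $L$ elements in $\Omega_i$ is missed with probability less than $2^{-L}$. So a good choice exists. Finally, $\Omega_0$ is a singleton. ∎

A *step* of a procedure is either one seed query or an adaptive sequence of $O(\log n)$ label queries.

**Lemma 14.** *Let $\mathcal H$ have finite VC dimension. Consider $M$ deterministic procedures of at most $T$ steps each, where $T+\log M=O(\sqrt{\log n})$. All of them can be executed with valid answers using $O(\log^{7/2}n)$ labels and, in expectation, $O((T+\log M)(\log\log n)^2)$ seeds.*

*Proof.* Pad every procedure to exactly $T$ steps with empty steps.

**Canonical runs.** Over all possible answers, the procedures ask at most $Mn^{O(T)}$ distinct seed queries $(U,y)$. Apply Lemma 13 to the sets $U\cap g^{-1}(y)$, for these queries and all $g\in V$. This gives a chain $(X_i)$ in $X$ with $L=O(\log^{3/2}n)$. Order $X$ so that every $X_i$ is an initial segment.

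In the *canonical run* of a procedure under $g\in V$, all queries are answered according to $g$, and each seed query receives its first witness. We shall compute the canonical runs under $h$.

A label step *inspects* the points it queries. A seed step $(U,y)$ inspects $U$ up to and including its answer, or all of $U$ if the answer is NIL. Suppose the runs under $g$ and $h$ coincide before some step. Then they coincide in that step if and only if $g$ and $h$ agree on the points it inspects under $g$.

**Schedule.** Let $\Delta(u,g,g')\subseteq[M]$ be the set of procedures whose canonical runs under $g$ and $g'$ differ within the first $u$ steps. Apply Lemma 13 to these at most $T|V|^2$ sets, obtaining a chain $\Omega_0\subseteq\dots\subseteq\Omega_r=[M]$. The procedures in $\Omega_i\setminus\Omega_{i-1}$ perform step $u$ at time $u+i$. There are $T+r$ times in all.

At each time, pick $g\in V$ whose canonical runs agree with all completed steps. Such a $g$ exists because $h$ qualifies. Predict every due step using $g$.

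Suppose step $u$ is due for $\Omega_i\setminus\Omega_{i-1}$. All procedures of $\Omega_{i-1}$ have already completed step $u$, so $\Delta(u,g,h)$ misses $\Omega_{i-1}$. It therefore has $O(\log n)$ elements in $\Omega_i$. Summing over $i$, at most $E=O(\log^{3/2}n)$ predictions are wrong.

**Correcting the predictions.** For each due step, let $C$ be the set it inspects under $g$. Form the queries SEED$(C\cap g^{-1}(0),1)$ and SEED$(C\cap g^{-1}(1),0)$. At most $2E$ of these are positive, and one call to Lemma 12 identifies all wrong predictions.

Mispredicted label steps are executed directly. For all mispredicted seed steps $(U,y)$ together, we make two more calls to Lemma 12. The first asks SEED$(U\cap X_i,y)$ for every $i$. If none is positive, the answer is NIL. Otherwise let $i$ be the least positive index, so that $U\cap X_i$ has at most $L$ witnesses. The second call asks SEED$(\{x\},y)$ for all $x\in U\cap X_i$, which reveals the first witness.

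Each of the three calls has $O(\log^3n)$ positive queries. So each time costs $O(\log^3n)$ labels and $O((\log\log n)^2)$ expected seeds. ∎

### 3.6 Wrap-Up

Let $K$ be given by Lemma 9.

> **Algorithm TowerLearn$(X)$**
> 1. Start with the list consisting of the rectangle $(V,X)$.
> 2. For $t=K-1,\dots,0$:
>    * run Split on all listed rectangles via Lemma 14, and replace the list by their outputs;
>    * run Peel on all listed rectangles via Lemma 14, and replace the list by their outputs.
> 3. Return the labeling determined by the answers.

*Proof of the upper bound in Theorem 3.* Since $K$ is constant, the list always has size $2^{O(\sqrt{\log n})}$. Split is one step, and Peel has $O(\sqrt{\log n})$ steps. The $2K$ applications of Lemma 14 give the query bounds.

By the refinement guarantee, every point whose label is undetermined lies in $Y$ for some listed $(W,Y)$ with $h\in W$. By Lemmas 10 and 11, after iteration $t$ no listed rectangle holds a $t$-tower. A rectangle with no $0$-tower has an empty side. So at the end all labels are determined. ∎

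We record two more upper bounds.

**General VC classes.** Let $|V|\le2^\Lambda$ and $q\ge2\Lambda$. While some point puts at least a $\Lambda/q$ fraction of the version space in the minority, query its label. Otherwise test the majority vote. This uses at most $q$ labels, and each counterexample multiplies the size of the version space by at most $\Lambda/q$. The number of seeds is therefore at most

$$2\Lambda/\log(q/\Lambda)+2.\tag{2}$$

**A class with $O(\log\log n)$ seeds.** Let $\mathcal T$ have as its points the finite words over $\mathbb N$. Each hypothesis labels with 1 the prefixes of one word. Clearly $\mathcal T$ contains all forests.

We use heavy paths [Sleator and Tarjan, 1983]. Let $w(x)$ count the points of $X$ that have $x$ as a prefix. Unless all labels are 0, a binary search with $O(\log\log n)$ seeds finds the least $i\ge0$ for which some $x_0$ has label 1 and $w(x_0)\le2^i$. Every point with label 1 is then a prefix of $x_0$, or an extension $x$ of $x_0$ with $w(x)>2^{i-1}$. These extensions form a chain, since two incomparable ones would force $w(x_0)>2^i$. A binary search on this chain with $O(\log n)$ labels finishes the run.

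## 4 Lower Bounds

In each proof we draw the target at random and specify an oracle, so it suffices to consider deterministic learners. Exchanging the two labels does not change the problem, so we may ignore complements.

### 4.1 Forests

We prove the lower bound of Theorem 2.

**Set-up.** Given budgets $s$ and $q$, let $D=2^{s+2}$ and $b=4(q+s)(D+1)^s$. The pool consists of the nonempty words in $[b]^{\le D}$. Draw $\eta\in[b]^D$ and $t\in[D]$ uniformly and independently. The target labels with 1 the prefixes of $\eta|t$.

Consider an idealized oracle that keeps a disclosed prefix $\eta|i$, initially empty. It answers labels, and seeds for label 0, as if only the prefixes of $\eta|i$ had label 1. On SEED$(U,1)$, let $a$ be the least length of a prefix of $\eta$ in $U$, or $\infty$ if there is none. If $a\le t$, it returns $\eta|a$ and sets $i=\max(i,a)$. Otherwise it returns NIL. The real oracle imitates this one for as long as the answers are valid.

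**Query bound.** An answer is invalid only if a point declared to have label 0 extends $\eta|(i+1)$. The outcomes of the seeds for label 1, recorded as lengths or NIL, form one of at most $(D+1)^s$ sequences.

Fix such a sequence and force the oracle to follow it, halting the learner on an illegal answer. In the forced run the learner has seen only the current prefix $\eta|i$. So each point declared to have label 0 extends $\eta|(i+1)$ with probability at most $1/b$. By a union bound over the sequences, an invalid answer occurs with probability at most $(D+1)^s(q+s)/b=1/4$.

For fixed $\eta$, the idealized run depends on $t$ through at most $s$ comparisons. It has at most $2^s$ possible outputs, so it is correct with probability at most $2^s/D=1/4$.

The learner thus succeeds with probability at most $1/2$. For $s=s_{\mathcal H}(n,q)$ we must therefore have $n<2b^D$. This gives $\log n=O(2^s(s+1)^2\log q)=O(4^s\log q)$. ∎

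### 4.2 Cographs and Series-Parallel Orders

**Set-up.** Let $b=64q^2$, $\Sigma=[b]\times[b]$ and $z\in\{0,1\}$. Define a matrix $P_z$, indexed by $\Sigma^K$, with diagonal $1-z$. If $\eta$ and $\nu$ first differ in the letters $(j,c)$ and $(j',c')$ respectively, then

$$P_z(\eta,\nu)=1\iff j=j'\text{ and }(c'<c\text{ or }z=1).$$

Then $P_0$ is the matrix of a series-parallel order and $P_1$ is the matrix of a cograph. Each has distinct rows and distinct columns.

**Lemma 15.** *Let $r^2K\le q$. Suppose the pool consists of $r$ copies of $\Sigma^K$, each labeled by an independent uniform row of $P_z$. Against a suitable oracle, a learner with $q$ labels and fewer than $rK$ seeds succeeds with probability at most $3/8$.*

*Proof.* In each copy, the oracle keeps a disclosed prefix of the hidden row index. Unless the whole index is disclosed, it also keeps a set $\Gamma$ of candidates for the next letter, initially $\Sigma$. A point of an unfinished copy is *live* if it extends the disclosed prefix. The disclosed prefixes determine the labels of all other points.

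The oracle examines a next letter only by asking whether it lies in some set. If it does not, the set is removed from $\Gamma$. There are two kinds of such questions.

* A *check* involves at most $b$ letters. If it succeeds, the oracle gives up.
* A *guess* involves one letter. If it succeeds, the letter is disclosed and $\Gamma$ is reset to $\Sigma$.

The oracle also gives up if some $|\Gamma|$ drops below $b^2/(8q)$. After giving up it answers in any valid way.

To label a live point whose next letter is $(j,c)$, the oracle checks $\{j\}\times[b]$ and returns 0. On SEED$(U,y)$, it returns a witness that is not live, if there is one. Failing that, for $y=0$ it labels a live point of $U$ as above and returns it, or returns NIL if $U$ has no live point.

For $y=1$, in each unfinished copy let $c_j$ be the least $c$ such that $U$ has a live point with next letter $(j,c)$, whenever such a $c$ exists. The oracle checks the set of all letters $(j,c_j)$ in each copy. Then, going through the copies, it guesses one at a time the letters $(j,c)$ with $c>c_j$ if $z=0$, or with $c\ne c_j$ if $z=1$. At the first success it stops and returns a point of $U$ with next letter $(j,c_j)$. This point has label 1. If no guess succeeds, $U$ has no witness and the answer is NIL.

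Fix all hidden letters but one. As long as questions about that letter fail, its candidates are removed in a fixed order. So it survives until $|\Gamma|<b^2/(8q)$ with probability at most $1/(8q)$. Over all $rK\le q$ letters, this contributes at most $1/8$.

Given the history, each next letter is uniform in its set $\Gamma$. A check therefore succeeds with probability at most $8q/b=1/(8q)$. There are at most $q+r(rK-1)\le2q-1$ checks.

Each seed discloses at most one letter, so some copy is unfinished at the end. If the oracle has not given up, the output is then correct with probability at most $1/|\Gamma|\le1/(8q)$. The total is at most $1/8+1/4$. ∎

Taking $r=1$ and $K=\lfloor\log n/(4\log q+12)\rfloor$ gives a pool of $b^{2K}\le n$ points. This proves the lower bound of Theorem 3.

*Proof of Theorem 5.* The upper bound follows from (2) with $\Lambda=O(m\log n)$, or from plain Halving if $q<2\Lambda$.

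For the lower bound, let $r=\lfloor m/2\rfloor$ and $K=\lfloor\log(n/r)/(4\log q+12)\rfloor$. The assumptions give $r^2K\le q$, $K\ge1$ and $rK=\Omega(m\log n/\log q)$.

A series-parallel order is the intersection of two linear orders. Indeed, for a series composition concatenate the parts in the same way in both, and for a disjoint union concatenate them in opposite ways. Give each point of copy $e$ its two ranks in coordinates $2e-1$ and $2e$, and zero in all other coordinates.

Every labeling in Lemma 15 with $z=0$ then has the form $\{x:0\le x\le a\}$ for an integer vector $a$, which is a box. For integer vectors, $x\le a$ holds if and only if $\sum_i(m+1)^{x_i-a_i}\le m$. After the substitution $x_i\mapsto(m+1)^{x_i}$, this is a halfspace. Lemma 15 completes the proof. ∎

### 4.3 A Class That Needs About $\sqrt{\log n}$ Seeds

**Set-up.** Fix $K\ge1$, let $R=8K$, and let $p>R^K$ be prime. Call the elements of $\mathbb F_p^2$ *colours*. For $i\in[K]$ and $a=(a_0,a_1,a_2,a_3)\in\mathbb F_p^4$, define

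$$C_i(a)=\big\{(u,\ iu^4+a_3u^3+a_2u^2+a_1u+a_0)\ :\ a_3u+a_2\in\{1,\dots,R^{K-i}\}\big\}.$$

Two such sets with different parameters $(i,a)$ share at most four colours.

For uniform $a$, each colour lies in $C_i(a)$ with probability $\alpha_i=R^{K-i}/p^2$. For two colours with different first coordinates, these events are independent, as one sees by exposing first $(a_2,a_3)$ and then $(a_0,a_1)$. For two colours with the same first coordinate, they are disjoint. By Chebyshev's inequality, every nonempty set $S$ of colours satisfies

$$\Pr\big(C_i(a)\cap S=\emptyset\big)\le\frac1{\alpha_i|S|}.\tag{3}$$

A *word* is a sequence of $K$ letters $(j,a)\in\mathbb F_p\times\mathbb F_p^4$. We call $j$ the *index* of the letter. We write $C_i(\eta)$ for the set $C_i(a)$ given by the $i$-th letter of $\eta$.

The points are the pairs $(\nu,c)$ of a word $\nu$ and a colour $c\notin\bigcup_iC_i(\nu)$. Each word $\eta$ defines a hypothesis $h_\eta$. We set $h_\eta(\nu,c)=1$ if and only if $\eta\ne\nu$ and, at the first position $i$ where they differ, their indices agree and $c\in C_i(\eta)$.

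Let $\mathcal G$ be the union of these classes over all $K$ and $p$, on disjoint domains. Each hypothesis is 0 outside its own domain. In Appendix B we prove:

**Lemma 16.** *$\mathcal G$ excludes a cograph and a series-parallel order.*

**Query bound.** Take a prime $p\in[12qR^K,24qR^K]$, draw $\eta$ uniformly, and allow $q$ labels and $K-1$ seeds. An idealized oracle discloses one more letter of $\eta$ upon receiving each seed query. Call a point *live* if its word extends the disclosed prefix. The prefix determines the labels of all other points. The oracle answers as if every live point had label 0, and the real oracle imitates it while the answers are valid.

A live point can have label 1 only if its next index equals that of $\eta$. So the probability of ever wrongly declaring a particular point to have label 0 is at most $(q+K)/p$.

The only other invalid answer is NIL to a query SEED$(U,1)$ that has a live witness. Suppose this is the $i$-th seed query. Condition on $\eta|(i-1)$, which determines $U$, and on the $i$-th index of $\eta$. Let $S$ be the set of colours of those points of $U$ that share this prefix and index. We may assume $S\neq\emptyset$.

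If one of these points has its colour in $C_i(\eta)$, then its $i$-th letter differs from that of $\eta$, by the definition of the points. It is then a witness that is not live. So an answer of NIL requires $C_i(\eta)\cap S=\emptyset$. A live witness requires $C_{i'}(\eta)\cap S\ne\emptyset$ for some $i'>i$. These two events are independent. By (3), both occur with probability at most

$$\frac1{\alpha_i|S|}\cdot|S|\sum_{i'>i}\alpha_{i'}\le\frac2R.$$

Summed over all seed queries, this is at most $1/4$.

The idealized output depends only on $\eta|(K-1)$. Consider the points that extend this prefix. If the output gives label 1 to one of them, it is correct only if that point has the right last index. This has probability $1/p$.

Otherwise the output is 0 on all of them. When the last letter $(j,a)$ of $\eta$ has $a_3\ne0$, the set $C_K(\eta)$ is a single uniform colour. That colour avoids the earlier sets $C_i(\eta)$ with probability at least $1-K/p$. In that case the point with this colour and last letter $(j,0)$ exists and has label 1. So the output is correct with probability at most $(K+1)/p$.

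The success probability is at most $1/4+(q+2K+1)/p\le1/2$. The pool has at most $p^{5K+2}=2^{O(K^2\log(2K)+K\log q)}$ points. For polylogarithmic $q$, we conclude that $s_{\mathcal G}(n,q)=\Omega\big(\sqrt{\log n/\log\log n}\big)$.

### 4.4 Wrap-Up

*Proof of Theorems 1 and 4.* The first row of Theorem 1 is Section 3.1 with $D=1$. In the second row, Theorem 2 gives the upper bound. At least one seed is needed, because $q$ labels identify a uniform row of an $n\times n$ identity matrix with probability at most $(q+1)/n$. The third row follows from Theorems 2 and 3. The fourth follows from Theorem 3 and (2).

In the fifth row, $n$ seeds suffice. For the lower bound, label a shattered pool uniformly at random. The oracle returns an already revealed witness if it can. Otherwise it reveals points of $U$ until it finds one. In expectation at most $q+2s$ labels are revealed. Success with probability $2/3$ requires revealing all labels with probability at least $1/3$. Hence $q+2s\ge n/3$.

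The five conditions are exhaustive, and they are mutually exclusive because their rates differ.

Finally, $\mathcal T$ contains all forests and is learned with $O(\log\log n)$ seeds. The class $\mathcal G$ satisfies Lemma 16 and the bound of Section 4.3. Both therefore lie in the third row, which proves Theorem 4. ∎

## A Appendix for Section 3

### A.1 Proof of Lemma 7

In a nested star of depth 1, the root labeling is constant on at least half of the points. This gives an antichain of size at least $B/2$ and proves the second claim.

For the first claim, choose $K,b$ so that the excluded forest embeds in the prefix order on the nonempty words of $[b-2]^{\le K}$. Suppose a nested star exists with $D$ large in terms of $K$ and with $B=b\,2^{(D+1)^2}$. By (1), if a leaf $\eta$ and a word $\mu$ have a longest common prefix of length $i$, then $f_\eta(x_\mu)=f_{\mu|i}(x_\mu)$.

Assign to each leaf $\eta$ the array $M(i,j)=f_{\eta|i}(x_{\eta|j})$, for $0\le i\le j\le D$ and $j\ge1$. Applying the pigeonhole principle from the leaves upward gives a complete $b$-ary subtree whose leaves all have the same array. Rename its letters as $[b]$.

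By Ramsey's theorem, there are $J\subseteq[D]$ of size $K+1$ and bits $y,z$ such that $M(j-1,j)=y$ for all $j\in J$, and $M(j-1,j')=z$ for all $j<j'$ in $J$. Fix all letters at positions outside $J$ to 1, and omit them from the notation. For $\eta\in[b]^{K+1}$ and nonempty $\mu\in[b]^{\le K+1}$, we obtain

$$f_\eta(x_\mu)=\begin{cases}1-y&\text{if $\mu$ is a prefix of $\eta$,}\\ y&\text{if they first differ at the last letter of $\mu$,}\\ z&\text{if they first differ earlier.}\end{cases}$$

Restrict to $\eta\in[b-1]^{K+1}$ and nonempty $\mu\in[b-2]^{\le K}$. If $z=y$, then $f_\eta(x_\mu)=1-y$ exactly when $\mu$ is a prefix of $\eta$. If $z\ne y$, then $f_\eta(x_{\mu b})=y$ exactly when $\mu$ is a prefix of $\eta$.

In both cases, represent the row of a word by the leaf obtained by padding it with the letter $b-1$. This realizes the prefix order or its complement, a contradiction. ∎

### A.2 Proof of Lemma 9

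Suppose the positions of a $2r$-tower are coloured red and blue. Then there is a monochromatic $r$-tower. Indeed, either one of the $6^r$ innermost $r$-towers is entirely blue, or we can pick a red position in each. In the second case the picked positions form an $r$-tower.

Define a *$(y,z)$-pattern* of depth $k$ like a $k$-tower, with three changes. Each level uses two pairs instead of three. The bit $y$ is the same throughout. In every pair, the hypotheses of $A$ give label $z$ to all points of $A'$.

We claim that if nonnegative integers $k_{00},k_{01},k_{10},k_{11}$ sum to $t$, then every $(2^t-1)$-tower includes a $(y,z)$-pattern of depth $k_{yz}$ for some $(y,z)$. This is trivial if some $k_{yz}=0$.

Otherwise let $r=2^{t-1}-1$, and consider the three top-level $(y,2r)$-pairs $(A,A')$. Colour each position of $A'$ by the common label that the hypotheses of $A$ give to its point. Shrink $A'$ to a monochromatic $r$-tower, and shrink $A$ to any $r$-tower. Two of the three pairs get the same colour $z$.

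Apply the induction hypothesis to their four towers, with $k_{yz}$ decreased by one. If one of them yields a pattern of another type, we are done. Otherwise the four $(y,z)$-patterns combine into one of depth $k_{yz}$. This proves the claim.

So if $\mathcal H$ has towers of every depth, it has patterns of every depth for some fixed $(y,z)$. Off the diagonal, a $(0,0)$-pattern is the matrix of an order. By induction on the decomposition, every series-parallel order embeds in it once the depth is large enough. Likewise every cograph embeds in a deep enough $(0,1)$-pattern. The patterns with $y=1$ are the complements of these two.

To obtain the correct diagonal, first replace each element of the order by a two-element chain, or each vertex of the graph by two nonadjacent twins. Then take the point from the lower (or first) copy and the hypothesis from the other. Thus $\mathcal H$ contains all series-parallel orders or all cographs. ∎

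## B Appendix for Section 4

### B.1 Proof of Lemma 16

Any two cographs embed in a third, and the same holds for series-parallel orders. Also, cographs are closed under complementation, and their diagonal can be adjusted by twins as above. It therefore suffices to show that $\mathcal G$ does not realize all members of any of the following three families $\mathcal P$: cograph matrices, series-parallel matrices, and complemented series-parallel matrices.

Each family has the following properties. Here a *copy* is a principal submatrix.

**(a)** *For each $P\in\mathcal P$ there is $P'\in\mathcal P$ such that any function on the indices of $P'$ is constant or injective on some copy of $P$.* The family is closed under substitution. Let $P^t$ be the $t$-fold substitution of $P$ into itself, and let $N$ be the size of $P$. As in Appendix A.2, a function with at most $t$ values on $P^t$ is constant on a copy of $P$. Now $P^{N+1}$ consists of $N$ blocks $P^N$. Either some block shows fewer than $N$ values, or we can pick one index per block with all values distinct.

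**(b)** *For each $P\in\mathcal P$, some $P'\in\mathcal P$ has a row that is 1 on a copy of $P$ but not on all of $P'$.* For cographs, add a vertex adjacent to all others. For orders, add a top element and then an incomparable element. For complemented orders, add an incomparable element.

**(c)** *Some member has two rows whose supports intersect without being nested.* Take respectively a triangle, an element below two incomparable elements, and a three-element antichain.

**(d)** *Some member has a submatrix $Q$ in which, for every column, two distinct rows vanish at that column and share at least five 1s.* For cographs, take two disjoint 7-cliques. For orders, take two disjoint 6-chains. For complemented orders, take four disjoint copies of an element above two incomparable elements, and keep only the columns of the minimal elements.

Suppose $\mathcal G$ realizes all of $\mathcal P$. Each reduction below produces any prescribed member of $\mathcal P$ from a sufficiently large one, so the reductions can be applied in succession.

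By (b), we may assume that one hypothesis $h_\eta$ is 1 on all points of the realization. In particular, the points come from a single choice of $K$ and $p$.

By (a), we may assume that their colours are all equal or all distinct. Suppose they all equal $c$. For a word $\xi$, let $i$ be the first position with $c\in C_i(\xi)$. On points of colour $c$, the support of $h_\xi$ consists of those whose word starts with $\xi|(i-1)$ followed by the $i$-th index of $\xi$. The support is empty if there is no such $i$. These sets are nested or disjoint, contrary to (c). So the colours are distinct.

Define the *$\eta$-level* of a point as the first position where its word differs from $\eta$. By (a), the levels may be taken all equal or all distinct. Suppose they all equal $i$, so that all colours lie in $C_i(\eta)$. By (b), some $h_\xi$ is 1 on a large copy but not on all the points.

If five points of that copy had the same $\xi$-level $i'$, then $C_{i'}(\xi)$ and $C_i(\eta)$ would share five colours. They would then have the same parameters $(i,a)$. Both $\xi$ and $\eta$ agree with these points before position $i$ and in the $i$-th index, so $\xi|i=\eta|i$. But then $h_\xi$ would be 1 on all the points. Hence, by (a), we can make the $\xi$-levels distinct, and we rename $\xi$ as $\eta$.

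We have now realized $Q$ on points with distinct colours and distinct $\eta$-levels, all labeled 1 by $h_\eta$. Let $x$ be the point of least level $i_0$.

Consider a nonzero row $h_\xi$ that vanishes at $x$. Then $\xi$ first differs from $\eta$ at some position $i\le i_0$. All points other than $x$ agree with $\eta$ through position $i_0$. So the support of this row consists exactly of the points other than $x$ whose colours lie in $C_i(\xi)$. Two such rows that share five 1s come from the same set $C_i(a)$, and are therefore equal. This contradicts (d). ∎
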